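# A Short Proof of the Log-linear Parameterization of Nested Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The nested Markov model of a mixed graph describes the equality constraints that a causal model with hidden variables places on the observed distribution. Shpitser, Evans, Richardson and Robins showed that, for discrete variables, this model is parameterized by certain log-linear interactions in its kernels. Their proof relies on a factorization over a partition into recursive heads, on the invariance of the fixing operation, and on the mixed parameterization of exponential families. We give a proof that assumes none of these. When the kernels are constructed in order of size, each ranges over the positive part of an explicit affine space, and monotonicity of the logarithm shows that its interactions are coordinates there. The proof starts from the nested global Markov property, covers all finite state spaces, and shows that the parameters form an analytic chart with open range.

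## 1 Introduction

Hiding some variables of a directed acyclic graph model leaves constraints on the remaining variables, and not all of these are conditional independences [12]. The nested Markov model [10] expresses the equality constraints as independences in *kernels*, which are obtained from the observed distribution by repeatedly dividing out conditional probabilities.

Fitting such a model requires coordinates. Shpitser, Evans, Richardson and Robins [11] proposed the *nested ingenuous parameters*, which extend the marginal log-linear parameters of [2, 5]. These are interactions, so setting some of them to zero gives interpretable sparse submodels. The main theorem of [11], Theorem 14 there, says that they parameterize precisely the distributions obeying the nested global Markov property.

In this paper we prove that theorem from the definitions. We identify the model with the positive solutions of a system of marginalization equations, and solve the system by one inclusion–exclusion formula. The inequality $(a-b)(\log a-\log b)>0$ for $a\ne b$ and its infinitesimal version then finish the proof. The only outside results used are the inverse function theorem and the moralization criterion for m-separation, a fact about graphs that we state in Section 4.3.

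## 2 What the Existing Proof Requires

The proof in [11] is an induction over intrinsic sets. It calls on three results that are not proved in that paper:

- Theorem 7 there characterizes the model by factorizations indexed by a recursively defined partition of vertex sets into heads.
- Theorem 8 there says that kernels do not depend on the order of fixing; see [10, Theorem 31].
- Lemma 12 there recovers a table smoothly from its margins and highest interactions. It is referred to [5, Lemma 4.4], and is an instance of the mixed parameterization of an exponential family [1].

The induction shows that a distribution in the model can be recovered from its parameters. One also wants to know that the parameters satisfy no hidden equations, so that perturbing them gives another distribution in the model. This can be deduced from the Möbius parameterization of Evans and Richardson [6], together with the equivalence of the nested Markov properties [10]. That route again needs the theory of head partitions, as does Wei's recent treatment of the Möbius parameters for general finite state spaces [13].

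Our proof does not use head partitions, the Möbius parameterization or the mixed parameterization. Invariance of fixing comes out as a consequence.

Several ingredients are borrowed. The order of induction is that of [11]. The equations of Definition 3 are the district identities of Tian and Pearl [12], and are close to the recursive factorization of [6]. Lemmas 4–6 recover facts known from [6, 10, 12], and the separation step in Lemma 4 is the usual moralization argument [8]. The interaction spaces of Section 5 describe the tangent space at the uniform distribution in [4]. Formula (4) comes from the ANOVA decomposition [7], and (5) is the classical uniqueness argument for log-linear models, as in [3]. What we contribute is the route through these ideas: the recursion (4) replaces the head partition, and a gluing induction connects it directly to the global Markov property.

## 3 Log-linear Parameters as Projections

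Let $V$ be a finite set, and let the variable $X_v$ take values in a finite set $\mathfrak X_v$ of size $n_v\ge 2$. Write $n_A=\prod_{v\in A}n_v$, and write $A-v$ for $A\setminus\{v\}$.

All functions below are real functions on $\mathfrak X_V$. A function *depends only on $A$* if it is a function of $x_A$. We write $\Sigma_A g$ for the sum of $g$ over $x_A$, and use the inner product $\langle g,h\rangle=\Sigma_V\, gh$.

The averaging operators $\Sigma_v/n_v$ are commuting orthogonal projections. Hence, for $H\subseteq V$,

$$P_H=\prod_{v\in H}\left(I-\Sigma_v/n_v\right)$$

is the orthogonal projection onto the functions $g$ with $\Sigma_v g=0$ for all $v\in H$. It annihilates any function that is constant in some $x_v$ with $v\in H$. Thus, if $q>0$ depends only on $M\supseteq H$, then $P_H\log q$ is the sum of the terms of the log-linear expansion of $q$ whose effects $A$ satisfy $H\subseteq A\subseteq M$. For binary variables,

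$$P_H\log q=\sum_{H\subseteq A\subseteq M}(-1)^{\|x_A\|_1}\lambda_A^M,\qquad \lambda^M_A=2^{-|M|}\sum_{x_M}(-1)^{\|x_A\|_1}\log q. \tag{1}$$

## 4 Graphs, Kernels, and the Nested Markov Property

Throughout, $\mathcal G$ is an acyclic directed mixed graph (ADMG) on $V$: it has directed and bidirected edges, and no directed cycle. For $R\subseteq V$, put $\overline R=R\cup\mathrm{pa}(R)$, where parents are taken in $\mathcal G$.

### 4.1 Reachable and Intrinsic Sets

Graphical notions "in $R$" refer to the subgraph induced by $R$. The *districts* of $R$ are its connected components under bidirected edges, and $\mathcal D(R)$ is the set of districts. The *sinks* of $R$ form the set $\mathrm{rh}(R)=R\setminus \mathrm{pa}(R)$. A subset of $R$ is *ancestral* if it contains all its ancestors in $R$.

A vertex is *fixable* in $R$ if no other vertex of its district in $R$ is a descendant of it in $R$. In particular sinks are fixable, and so is any vertex that comes last in its district under a topological order of $R$. A *valid sequence* deletes vertices one at a time, each fixable in the set that remains at its turn. A set is *reachable* if a valid sequence leads to it from $V$. It is *intrinsic* if it is a district of a reachable set. We write $\mathcal I$ for the collection of intrinsic sets.

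We need two observations.

**(G1)** *If $R$ is reachable, so is any $U$ that is an ancestral subset or a district of $R$.* Delete $R\setminus U$ in reverse topological order. At its turn, each deleted vertex is a sink in the first case, and last in its district in the second.

**(G2)** *If $U\subseteq R$ are both reachable, a valid sequence leads from $R$ to $U$.* A vertex fixable in a set is fixable in every subset containing it. So take a valid sequence from $V$ to $U$ and skip the vertices outside $R$.

### 4.2 Kernels and Fixing

Logarithms require positivity, so all distributions and kernels in this paper are strictly positive. A *kernel on $R$* is a positive function $q$ with $\Sigma_R q=1$. The vertices in $W=V\setminus R$ are *fixed*. For disjoint $A\subseteq R$ and $C\subseteq V$, let

$$q(A\mid C)=\frac{\Sigma_{R\setminus(A\cup C)}\,q}{\Sigma_{R\setminus C}\,q}.$$

This function depends only on $A\cup C\cup W$. If $C\subseteq C'\subseteq V\setminus A$, then $q(A\mid C)$ is a weighted average of $q(A\mid C')$ over the variables in $(C'\setminus C)\cap R$. Therefore

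$$q(A\mid C')\text{ depends only on }A\cup C\quad\Longrightarrow\quad q(A\mid C)=q(A\mid C'). \tag{2}$$

If $v$ is fixable in $R$ and has district $D$, then *fixing* $v$ replaces $R$ by $R-v$ and $q$ by

$$\phi_v q=\frac{q}{q(v\mid \overline D-v)}.$$

### 4.3 Nested Markov Models

We follow [10]. For disjoint $A,B,C\subseteq V$, say that $A$ and $B$ are *independent given $C$* under a kernel $q$ on $R$ if, after possibly exchanging $A$ and $B$, we have $A\subseteq R$ and $q(A\mid B\cup C)$ depends only on $A\cup C$.

Form a graph $\mathcal G^R$ on $V$ by keeping the edges of $\mathcal G$ whose arrowheads all lie in $R$, and joining every two fixed vertices by a bidirected edge.

**Definition 1** *A kernel on $R$ is* Markov *if every m-separation in $\mathcal G^R$ gives the corresponding independence. It is* nested Markov *if fixing along any valid sequence from $R$, including the empty sequence, gives a Markov kernel. The model $\mathcal P(\mathcal G)$ is the set of nested Markov kernels on $V$.*

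Thus $\mathcal P(\mathcal G)$ consists of the positive distributions obeying the nested global Markov property.

We use m-separation only through the following criterion [9]. A *collider path* is a path on which both edges at each interior vertex have an arrowhead at that vertex; a single edge qualifies. Let $N$ be the set of ancestors of $A\cup B\cup C$ in an ADMG. The *augmented graph* on $N$ joins two vertices when a collider path within $N$ connects them. Then $A$ and $B$ are m-separated given $C$ if and only if $C$ separates them in the augmented graph.

## 5 The Nested Ingenuous Parameters

For $S\in\mathcal I$, the set $\mathrm{rh}(S)$ is called the *recursive head* of $S$. Define

$$L_S=\{g : g\text{ depends only on }\overline S,\ \ \Sigma_v g=0\text{ for all }v\in \mathrm{rh}(S)\},\qquad L=\bigoplus_{S\in\mathcal I}L_S .$$

Let $\Pi_S$ be the orthogonal projection onto $L_S$. On functions depending only on $\overline S$, it agrees with $P_{\mathrm{rh}(S)}$. Since $\overline S\setminus\mathrm{rh}(S)=\mathrm{pa}(S)$,

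$$\dim L=\sum_{S\in\mathcal I}n_{\mathrm{pa}(S)}\prod_{v\in\mathrm{rh}(S)}(n_v-1).$$

**Definition 2** *For $p\in\mathcal P(\mathcal G)$ and $S\in\mathcal I$, let $q_S$ be obtained from $p$ by fixing along a valid sequence from $V$ to $S$. The* nested ingenuous parameter *of $p$ is*

$$\Lambda(p)=(\Pi_S\log q_S)_{S\in\mathcal I}\in L .$$

Lemmas 4 and 6 will show that $q_S$ is the same for all valid sequences and depends only on $\overline S$. By (1), the coordinates of $\Lambda(p)$ in the binary case are then exactly the parameters $\lambda^M_A$ of [11, Definition 11].

## 6 Main Results

The proof works with the following system of equations, whose solutions are allowed to take negative values.

**Definition 3** *Let $R$ be reachable. Given a function $f_S$ for each intrinsic $S\subseteq R$, put $f_U=\prod_{D\in\mathcal D(U)}f_D$ for reachable $U\subseteq R$, with $f_\emptyset=1$. The functions form a* coherent family *on $R$ if, for each intrinsic $S\subseteq R$:*

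- **(C1)** *$f_S$ depends only on $\overline S$;*
- **(C2)** *$\Sigma_v f_S=f_{S-v}$ for every $v\in\mathrm{rh}(S)$.*

*The family is* positive *if every $f_S$ is positive.*

A coherent family restricts to a coherent family on any reachable subset. If $v$ is a sink of a reachable $U\subseteq R$, then $x_v$ occurs in only one factor of $f_U$, that of its own district. So (C2) gives

$$\Sigma_v f_U=f_{U-v}\qquad\text{for } v\in\mathrm{rh}(U). \tag{3}$$

Repeating this shows that $\Sigma_{R\setminus U}f_R=f_U$ whenever $U$ is ancestral in $R$. In particular $\Sigma_Rf_R=1$.

### 6.1 Coherent Families and the Model

**Lemma 4** *Let $f$ be a positive coherent family on $R$. Then $f_R$ is nested Markov, and every valid sequence from $R$ to a set $U$ takes $f_R$ to $f_U$. In particular, $f_R$ determines the family.*

*Proof:* It suffices to show that $\phi_vf_R=f_{R-v}$ for fixable $v$, and that $f_R$ is Markov. The first two claims then follow by iteration, and the last by (G1) and (G2).

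Let $v$ be fixable with district $D$, and let $U$ be the set of ancestors of $D$ in $R$. Then $D$ is a district of $U$, and fixability makes $v$ a sink of $U$. Hence

$$f_R\big(v\mid (U\cup W)-v\big)=f_U/f_{U-v}=f_D/f_{D-v}.$$

This depends only on $\overline D$, so by (2) it equals $f_R(v\mid\overline D-v)$. Dividing $f_R$ by it gives $f_{R-v}$.

Now let $A$ and $B$ be m-separated given $C$ in $\mathcal G^R$. Let $N$ be the set of ancestors of $A\cup B\cup C$ in that graph, and let $U=N\cap R$, which is ancestral in $R$. Split $N\setminus C$ into $A'\supseteq A$ and $B'\supseteq B$ with no edge of the augmented graph between them.

The set $N\cap W$ is complete in the augmented graph, so it misses one of $A'$ and $B'$. By symmetry, assume $A'\subseteq R$. Each $\overline D$ with $D\in\mathcal D(U)$ is also complete. Hence $f_U=gh$, where $g$ depends only on $A'\cup C$ and $h$ only on $B'\cup C$. It follows that

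$$f_R(A'\mid B'\cup C)=f_U/\Sigma_{A'}f_U=g/\Sigma_{A'}g$$

depends only on $A'\cup C$. Summing over $A'\setminus A$ and applying (2) shows that $f_R(A\mid B\cup C)$ depends only on $A\cup C$. □

For the converse we first record how fixing acts on the chain rule.

**Lemma 5** *Let $q$ be a Markov kernel on $R$. Order $R$ topologically and write $q=\prod_{v\in R}c_v$, where $c_v$ is the conditional of $v$ given its predecessors. If $v$ has district $D$, then $c_v$ depends only on $\overline D$. If moreover $v$ is last in $D$, then $\phi_vq=\prod_{u\ne v}c_u$, and this is the chain rule factorization of $\phi_vq$.*

*Proof:* Let $N$ consist of $v$, its predecessors and $W$. This set is ancestral in $\mathcal G^R$, and every edge at $v$ within $N$ has an arrowhead at $v$. A collider path from $v$ within $N$ therefore has its interior in $D$ and ends in $\overline D$. So $v$ is m-separated from $B=N\setminus\overline D$ given $C=(N\cap\overline D)-v$.

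The resulting independence says that $c_v=q(v\mid N-v)$ depends only on $\overline D$. (If it holds with the two sides exchanged, then $W\subseteq C$. It is then an ordinary conditional independence for each $x_W$, and so is symmetric.)

If $v$ is last in $D$, then $\overline D\subseteq N$, and (2) gives $c_v=q(v\mid\overline D-v)$. Thus $\phi_vq=\prod_{u\neq v}c_u$. Each $c_u$ sums to one over $x_u$ and involves no later vertex. Summing out in reverse order identifies the $c_u$ as the conditionals of this kernel. □

**Lemma 6** *Every nested Markov kernel $q$ on a reachable set $R$ equals $f_R$ for some positive coherent family $f$ on $R$.*

*Proof:* We use induction on $|R|$, the empty case being trivial. By definition, kernels obtained from $q$ by valid fixing are again nested Markov.

*Suppose $R$ has several districts.* For a district $D$, fix $R\setminus D$ in reverse topological order. By Lemma 5 the result is $\prod_{v\in D}c_v$. By induction this equals $f_D$ for a positive coherent family on $D$. Every intrinsic subset of $R$ lies in exactly one district, so these families together form a coherent family on $R$, with $f_R=\prod_{v\in R}c_v=q$.

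*Suppose $R$ is a single district.* Its fixable vertices are exactly its sinks. A sink $v$ can be placed last in a topological order, so $\phi_vq=\Sigma_vq$ by Lemma 5. By induction there is a positive coherent family $f^v$ on $R-v$ with $f^v_{R-v}=\Sigma_vq$. For distinct sinks $u$ and $v$, (3) gives

$$f^u_{R-u-v}=\Sigma_u\Sigma_v\,q=f^v_{R-u-v}.$$

By the last claim of Lemma 4, $f^u$ and $f^v$ agree on all intrinsic subsets of $R-u-v$, that is, wherever both are defined.

By (G2), every intrinsic $S\subsetneq R$ omits some sink $v$, so we may set $f_S=f^v_S$. Conditions (C1) and (C2) for $S$ are inherited from $f^v$. Finally set $f_R=q$. This satisfies (C1) by Lemma 5, and (C2) by the choice of the $f^v$. □

### 6.2 Solving the Equations

**Lemma 7** *The map $f\mapsto m=(\Pi_Sf_S)_{S\in\mathcal I}$ is a bijection from the coherent families on $V$ onto $L$. Its inverse has the form $f_S=m_S+b_S$, where $b_S$ is a polynomial function of the $m_{S'}$ with $S'\subsetneq S$.*

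*Proof:* Choose the $f_S$ in order of increasing size. Suppose (C1) and (C2) hold for the proper intrinsic subsets of $S$. With $H=\mathrm{rh}(S)$, put

$$b_S=\sum_{\emptyset\ne B\subseteq H}(-1)^{|B|+1}\,\frac{f_{S\setminus B}}{n_B}. \tag{4}$$

The term indexed by $B$ depends only on $\overline S\setminus B$, since no vertex of $B$ is a parent of $S$. Hence $\Pi_Sb_S=0$.

Apply $\Sigma_v$ to (4), for some $v\in H$. For nonempty $B\subseteq H-v$, equation (3) gives

$$\Sigma_v\frac{f_{S\setminus B}}{n_B}=\frac{f_{(S\setminus B)-v}}{n_B}=\Sigma_v\frac{f_{(S\setminus B)-v}}{n_Bn_v},$$

so the terms indexed by $B$ and $B\cup\{v\}$ cancel. Only the term indexed by $\{v\}$ survives, and $\Sigma_vb_S=f_{S-v}$.

Thus $b_S$ is one solution of the linear conditions (C1) and (C2) on $f_S$. The homogeneous solutions form $L_S$. The general solution is therefore $f_S=b_S+m_S$ with $m_S\in L_S$ arbitrary, and then $m_S=\Pi_Sf_S$. □

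### 6.3 The Main Result

**Theorem 8** *For every ADMG $\mathcal G$ and all finite state spaces, $\Lambda$ is a bijection from $\mathcal P(\mathcal G)$ onto a nonempty open subset of $L$, and its inverse is a real-analytic embedding into the probability simplex. Thus the nested ingenuous parameters smoothly parameterize precisely the positive distributions obeying the nested global Markov property for $\mathcal G$.*

*Proof:* Let $\Omega\subseteq L$ be the set of $m$ whose coherent family is positive. It is open by Lemma 7, and nonempty because the constants $f_S=1/n_S$ are coherent. By Lemmas 4, 6 and 7, the polynomial map $m\mapsto f_V$ is a bijection from $\Omega$ onto $\mathcal P(\mathcal G)$, and the kernels of $f_V$ are $q_S=f_S$. In these coordinates $\Lambda$ is the analytic map

$$F:\Omega\to L,\qquad F_S(m)=\Pi_S\log(m_S+b_S).$$

*$F$ is injective.* Let $m\ne m'$, and take $S$ minimal under inclusion with $m_S\ne m'_S$. Then $b_S=b'_S$, so $f_S-f'_S=m_S-m'_S$ is a nonzero element of $L_S$. Therefore

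$$\big\langle m_S-m'_S,\ F_S(m)-F_S(m')\big\rangle=\big\langle f_S-f'_S,\ \log f_S-\log f'_S\big\rangle>0, \tag{5}$$

and $F(m)\neq F(m')$.

*The derivative of $F$ is invertible.* With $\mathcal I$ ordered by size, the derivative is block triangular. Its diagonal block on $L_S$ is $h\mapsto\Pi_S(h/f_S)$, which is invertible because

$$\langle h,\Pi_S(h/f_S)\rangle=\Sigma_V\,(h^2/f_S)>0\qquad\text{for }0\ne h\in L_S .$$

By the inverse function theorem, $F(\Omega)$ is open and $F^{-1}$ is analytic. Hence $\Lambda$ is a bijection onto $F(\Omega)$ with an analytic inverse.

Finally, once a valid sequence is chosen for each $S$, the formulas defining $\Lambda$ are analytic on all positive distributions. So $\Lambda^{-1}$ has an analytic left inverse on the positive simplex, and is an embedding. □

## 7 Examples

Take binary variables and the graph $1\to2\to3\to4$ with $2\leftrightarrow4$. The intrinsic sets are the four singletons and $\{2,4\}$. The singletons carry arbitrary kernels $f_1(x_1)$, $f_2(x_2\mid x_1)$, $f_3(x_3\mid x_2)$ and $f_4(x_4\mid x_3)$. Formula (4) gives

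$$f_{24}=\tfrac12f_2+\tfrac12f_4-\tfrac14+(-1)^{x_2+x_4}\,t(x_1,x_3),\qquad p=f_1f_3f_{24},$$

where $t$ is restricted only by positivity. There are $1+2+2+2+4=11$ parameters, and the identity $\Sigma_2f_{24}=f_4$ is the Verma constraint. Here (5) reflects the fact that, for each $(x_1,x_3)$, the log odds ratio of the $2\times2$ table $f_{24}$ increases strictly with $t(x_1,x_3)$.

The open set in Theorem 8 need not be all of $L$; this variation dependence is noted in [11]. For instance, take the complete bidirected graph on three binary variables. The parameters of singletons and pairs can prescribe uniform one-way margins and probability $0.9$ for each of the events $X_1=X_2$, $X_1=X_3$ and $X_2\ne X_3$. No distribution does this, since the three events have empty intersection.

## 8 Discussion and Conclusions

We have proved the parameterization theorem of [11] directly from the nested global Markov property. The same argument gives the invariance of fixing for positive distributions and shows that the model is a manifold of dimension $\dim L$, recovering results of [10] and [6].

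The simplification comes from working with the whole kernel of an intrinsic set, where earlier treatments use the conditional of its head given its tail. Summing head variables out of this kernel leaves a product over districts, so no partition into heads is needed. The remaining freedom in the kernel is the space $L_S$, which is also the space onto which the parameters project its logarithm. Because these two spaces coincide, injectivity and smoothness each reduce to the positivity of one inner product.
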